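# Iterative methods for k-strict pseudo-contractive mappings with weights oscillating about k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mann's method and the viscosity method of Yao, Liou and Kang find fixed points of a $k$-strict pseudo-contractive mapping in a Hilbert space when the weight $\beta_n$ of the current iterate stays above $k$. We ask whether it is enough that this holds on average. Let $0<k<1$ and $c_n=(\beta_n-k)(1-\beta_n)/(1-k)^2$. Assume that $\sum c_n=+\infty$ (for the viscosity method, that $c_n$ has uniformly positive block averages), and that all sums of consecutive $c_n$ are at least $-D$. For weights in an interval $[a,b]\subset[0,1)$ with $a<k<b$, we prove that the supremum of the $D$ which guarantee convergence is positive and finite. As the interval shrinks to $k$, it tends to $\tau=0.7725\ldots$, the point at which $e^{-2t}I_1(2t)$ attains its maximum. For $D>\tau$ both methods can be unbounded in a Euclidean space.

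**Key Words:** Fixed point, strict pseudo-contractive mapping, Mann's method, viscosity method, long steps, Bessel function.

**Mathematics Subject Classification:** 47H09, 47J26, 65J15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $0<k<1$. A mapping $T:C\to C$ is *$k$-strict pseudo-contractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y\in C.$$

Its fixed point set is written $Fix(T)$ and is assumed to be nonempty. With weights $\beta_n\in[0,1]$ we associate the numbers

$$\lambda_n=\frac{1-\beta_n}{1-k},\qquad c_n=\lambda_n(1-\lambda_n)=\frac{(\beta_n-k)(1-\beta_n)}{(1-k)^2}.$$

Browder and Petryshyn [4] proved the weak convergence of Mann's method

$$x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n\tag{1.1}$$

for a constant weight in $(k,1)$. Marino and Xu [10] allowed all $\beta_n\in(k,1)$ with $\sum c_n=\infty$. To obtain convergence in norm, Yao, Liou and Kang [19] studied the viscosity method

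$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n,\qquad \alpha_n+\beta_n+\gamma_n=1,\tag{1.2}$$

where $f$ is a contraction; see [5, 11, 13] for its nonexpansive predecessors. Their hypotheses are

(C1) $\alpha_n\to0$;  (C2) $\sum\alpha_n=\infty$;  (C3) $\beta_n\in[a,b]\subset(k,1)$.

The same paper treats a projection method with weights in $[k,1)$. There one weight below $k$ can be fatal: for $T=-\frac{1+k}{1-k}I$ on $\mathbb R$ it cuts off the only fixed point for good. In (1.1) and (1.2), however, later steps may repair the damage. This raises the following question.

*If (C3) holds only on average, how large a shortfall may the weights accumulate below $k$?*

Weights below $k$ are steps longer than the classical theory permits, and such steps are known to be possible in two other settings. Combettes and Madariaga [6] allow random long steps under a condition on expectations. Deterministic long steps are used for convex minimization in [1, 9, 16], where the operator comes from a convex function. Neither line of work covers prescribed weights and a general $T$.

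We say that $\{\beta_n\}$ is of *type $(a,b,D)$* if there is $n_0$ such that

$$\beta_m\in[a,b]\quad\text{and}\quad\sum_{j=m}^{n-1}c_j\ge-D\qquad\text{for all }n>m\ge n_0.$$

For (1.1) we retain the condition $\sum c_n=+\infty$, whose terms may now be negative. For (1.2) we retain (C1) and (C2), and replace (C3) by

(C3′) $\displaystyle\liminf_{m\to\infty}\sum_{j=m}^{m+N-1}c_j>0$ for some $N\ge1$.

Let $I_m$ be the modified Bessel functions, and let $\tau=0.7725\ldots$ be the maximum point of $e^{-2t}I_1(2t)$ on $(0,\infty)$. Under the conditions just stated, we prove the following. Convergence is weak for (1.1) and strong for (1.2).

1. For every $b\in(k,1)$ there is $D>0$ such that both methods converge for all weights of type $(0,b,D)$.
2. For every $D<\tau$ there are $a<k<b$ such that both methods converge for all weights of type $(a,b,D)$.
3. For every $D>\tau$ and all $a<k<b$, both methods can be unbounded with weights of type $(a,b,D)$.

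The first statement contains [19, Theorem 3.2]. The other two identify the sharp constant for weights near $k$. The obstruction is nonlinear: for linear $T$, the condition $\sum c_n=+\infty$ alone makes (1.1) converge (Remark 3.1).

Our convergence proof adds the nonexpansiveness inequalities for all pairs of iterates with nonnegative coefficients. This idea comes from Zames–Falb multipliers [20] and performance estimation [7, 12]. Here the coefficients vary in time and are built from the heat kernel on $\mathbb Z$. As in [12], our counterexamples are defined along an orbit and then extended. Cycles based on roots of unity were used for the heavy-ball method in [8].

## 2. Preliminaries

We put $S=kI+(1-k)T$, and for a sequence $\{x_n\}$ we write $r_n=x_n-Sx_n$. Then (1.1) reads $x_{n+1}=x_n-\lambda_nr_n$. The first three lemmas are known.

**Lemma 2.1.** ([3, 10]) *$T$ is $k$-strict pseudo-contractive if and only if $S$ is nonexpansive. In that case $T$ is Lipschitz with constant $\frac{1+k}{1-k}$, and the set $Fix(T)=Fix(S)$ is closed and convex. Moreover:*

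(a) *if $r_n\to0$, then every weak cluster point of $\{x_n\}$ is in $Fix(T)$;*

(b) *if, in addition, $\lim\|x_n-p\|$ exists for every $p\in Fix(T)$, then $\{x_n\}$ converges weakly.*

**Lemma 2.2.** ([18]) *Let $s_i\ge0$ and $s_{i+1}\le(1-t_i)s_i+t_ie_i$, where $t_i\in[0,1]$, $\sum t_i=\infty$ and $\limsup e_i\le0$. Then $s_i\to0$.*

**Lemma 2.3.** ([14]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The identity $\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2$ holds for all real $\lambda$. Hence, whatever the sign of $c_n$,

$$\|x-\lambda_n(x-Sx)-p\|^2\le\|x-p\|^2-c_n\|x-Sx\|^2\qquad(x\in C,\ p\in Fix(T)).\tag{2.1}$$

Also, if $x_{n+1}=x_n-\lambda_nr_n$, then

$$\|r_{n+1}\|\le\|x_{n+1}-Sx_n\|+\|x_{n+1}-x_n\|=(|1-\lambda_n|+\lambda_n)\|r_n\|.\tag{2.2}$$

Below, $\int_{\mathbb T}$ is the mean value over the unit circle, and $s=s(z)=2-z-z^{-1}$. On $\mathbb T$ we have $s=|1-z|^2$. The heat kernel on $\mathbb Z$ is

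$$u_m(t)=\int_{\mathbb T}e^{-ts}z^m=e^{-2t}I_m(2t).$$

We use the differential equation of $I_m$ and the formula $I_m(x)\sim e^x/\sqrt{2\pi x}$ as $x\to\infty$; see [17].

**Lemma 2.4.** *There is $\tau>1/2$ such that $u_1'>0$ on $[0,\tau)$ and $u_1'<0$ on $(\tau,\infty)$. Furthermore:*

(a) *If $D>\tau$, then $\inf_{m\ge1}\,[2u_1(D)-u_{m-1}(D)-u_{m+1}(D)]>0$.*

(b) *If $0<D<\tau$, there is $\rho\in(0,1)$ such that the function $E=(1-\rho z)^{-1}(1-\rho/z)^{-1}$ satisfies*

$$\int_{\mathbb T}sEe^{-ds}z^m<0\quad\text{for all }d\in[0,D],\ m\ge1.$$

*Proof.* For $q(x)=e^{-x}I_1(x)$, Bessel's equation gives $(xe^{2x}q')'=(1-x)e^{2x}q/x$. Thus $xe^{2x}q'$ increases from $0$ on $[0,1]$ and then strictly decreases. Since $q>0$ and $q(\infty)=0$, the derivative $q'$ changes sign exactly once, at a point $2\tau>1$. Also $q'(0)=1/2$.

For $m\ge2$ we have $(x(I_m'I_1-I_mI_1'))'=(m^2-1)I_mI_1/x>0$. So $u_m/u_1$ is strictly increasing, and its limit is $1$.

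(a) For $m=1$ the bracket equals $-u_1'(D)>0$. For $m\ge2$ it is positive because $u_l<u_1$ for $l\ge2$. It tends to $2u_1(D)$ as $m\to\infty$.

(b) Put $\omega=(1-\rho)^2/\rho$. On $\mathbb T$ we have $E=\rho^{-1}\int_0^\infty e^{-t(\omega+s)}dt$. Therefore

$$-\rho\int_{\mathbb T}sEe^{-ds}z^m=\int_0^\infty e^{-\omega t}u_m'(d+t)\,dt=\omega\int_0^\infty e^{-\omega t}u_m(d+t)\,dt-u_m(d).$$

For $m=1$, the middle term multiplied by $\omega$ tends to $u_1'(d)>0$ as $\omega\to\infty$, uniformly on $[0,D]$. Fix $\rho$ so small that this term is positive on $[0,D]$. For $m\ge2$ and $d>0$, the last expression is then positive because $u_m(d+t)/u_m(d)\ge u_1(d+t)/u_1(d)$. For $d=0$ it is positive because $u_m(0)=0$. ∎

The next lemma is the main tool of the paper.

**Lemma 2.5.** *Let $0<D_1<\tau$. There are $\varepsilon\in(0,1/2)$ and $K\ge1$, depending only on $D_1$, with the following property. Let $0<D\le D_1$, and let $x_0,\dots,x_N\in C$ satisfy (1.1). Assume that $|1-\lambda_n|\le\varepsilon$ for $n<N$ and that $\sum_{j=m}^{n-1}c_j\ge-D$ for $0\le m<n\le N$. Then $\|r_N\|^2\le K\|r_0\|^2$ and*

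$$\sum_{n<N}c_n\|r_n\|^2\ge\frac1K\Big(\sum_{n<N}c_n\Big)^+\|r_N\|^2-KD\|r_0\|^2.\tag{2.3}$$

*Proof.* Take $\rho$ and $E$ from Lemma 2.4(b) for $D_1$. Let $\varepsilon\le\min\{\rho/8,(1-\rho)/2\}$ and $\vartheta\in(0,1]$ be small; they are fixed in Step 5. The letter $M$ and the $O$-symbols denote bounds depending only on $D_1$.

*Step 1. Notation.* Continue the sequence with $\lambda_n=1$ for $n\ge N$. Put $y_n=Sx_n$ for $n\ge0$, put $x_{-1}=y_{-1}=x_0$, and let

$$Q_{ij}=\|x_i-x_j\|^2-\|y_i-y_j\|^2.$$

Then $Q_{ij}\ge0$ for $i,j\ge0$. By (2.2), $\|x_j-x_0\|\le j(1+2\varepsilon)^j\|r_0\|$. Since $\|y_j-x_0\|\le\|x_j-x_0\|+\|r_0\|$, we get

$$|Q_{-1,j}|\le(j+1)^2(1+2\varepsilon)^{2j}\|r_0\|^2.\tag{2.4}$$

Define

$$d_0=0,\qquad d_{n+1}=(d_n-c_n)^+,\qquad\delta_n=d_n-d_{n+1},\qquad\eta_n=c_n-\delta_n.$$

Then $0\le d_n\le D$, $|\delta_n|\le D$, $\eta_n\ge0$ and $|\delta_n|+\eta_n=|c_n|\le2\varepsilon$. If $\eta_n>0$, then $d_{n+1}=0$ and $n<N$.

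*Step 2. Two polynomials.* Put $\varphi_n(z)=1-\lambda_n+\lambda_nz$, so that $|\varphi_n|^2=1-c_ns$ on $\mathbb T$. For $-1\le i<n$ put $B_{in}=\prod_{i<l<n}\varphi_l$. Consider the $H$-valued polynomials

$$X_n=\sum_{i=-1}^{n-1}(x_i-x_{i+1})B_{in},\qquad Y_n=\sum_{i=-1}^{n-1}(y_i-y_{i+1})B_{in}.$$

We have $X_0=0$, $Y_0=r_0$, $X_{n+1}=\varphi_nX_n+\lambda_nr_n$ and $Y_{n+1}=\varphi_nY_n+y_n-y_{n+1}$. Since $(1-\lambda_n)r_n+y_n=x_{n+1}$, induction gives

$$Y_n=r_n+zX_n.\tag{2.5}$$

Summation by parts gives $X_n=\sum_{i=-1}^n\omega_{in}x_i$ and $Y_n=\sum_{i=-1}^n\omega_{in}y_i$. Here $\omega_{nn}=-1$ and $\omega_{in}=\omega_iB_{in}$ for $i<n$, where $\omega_{-1}=1$ and $\omega_i=1-\varphi_i=\lambda_i(1-z)$ for $i\ge0$. Note that $\sum_i\omega_{in}=0$.

Let $\Pi_+$ and $\Pi_-$ be the projections of $L^2(\mathbb T)$ onto the nonnegative and the negative powers of $z$. Let $\mathcal F$ be the family of functions

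$$h(z)=(1-1/z)^le^{-t(1-1/z)}(1-\rho/z)^{-l'},\qquad l\in\{1,2\},\ l'\in\{0,1\},\ t\in[0,D_1].$$

Each $h\in\mathcal F$ is a series in nonpositive powers of $z$ with real coefficients. By (2.5), $\Pi_+(hY_n)-z\Pi_+(hX_n)$ is constant. Thus, in the $L^2$ norm of vector-valued functions,

$$\|\Pi_+(hY_n)\|\ge\|\Pi_+(hX_n)\|,\qquad\|Y_n\|^2-\|X_n\|^2=\|r_n\|^2.\tag{2.6}$$

*Step 3. Multipliers.* Fix $\mu\in\{0,1\}$ and put

$$g_n=Ee^{-d_ns}-\vartheta\Big(\frac\mu D\int_0^{d_n}e^{-ts}dt+\mathbf 1_{n>N}\Big),\qquad\sigma_n=g_n-(1-c_ns)g_{n+1}.$$

Taylor's formula gives

$$e^{-d_ns}-(1-\delta_ns)e^{-d_{n+1}s}=\delta_n^2s^2R_n,\qquad R_n=\int_0^1(1-v)e^{-(d_{n+1}+v\delta_n)s}dv.$$

We also have $\int_0^de^{-ts}dt=(1-e^{-ds})/s$ and $\eta_ng_{n+1}=\eta_nE$. It follows that

$$\sigma_n=q_n+\delta_n^2s^2ER_n+\frac{\vartheta\mu\delta_n^2}{D}sR_n+\eta_nsE,\qquad q_n=\vartheta\Big(\mathbf 1_{n=N}-\frac{\mu\delta_n}D\Big).$$

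On $\mathbb T$ we have $|h|^2=s^le^{-ts}E^{l'}$. Hence

$$\sigma_n=q_n+\int_{\mathcal F}|h|^2\,d\mathfrak m_n(h),$$

where $\mathfrak m_n$ is a positive measure of mass at most $|\delta_n|+\eta_n\le2\varepsilon$. In particular $\mathfrak m_n=0$ for $n\ge N$.

*Step 4. Summation.* Fix $N'>N$. Define symmetric bilinear forms on real polynomials by

$$\Lambda_n(u,v)=\int_{\mathbb T}\sigma_nu\bar v-\int_{\mathcal F}\langle\Pi_-(hu),\Pi_-(hv)\rangle\,d\mathfrak m_n\quad(0\le n<N'),$$

$$\Lambda_{N'}(u,v)=\int_{\mathbb T}g_{N+1}u\bar v.$$

For an $H$-valued polynomial $Z=\sum v_iz_i$, with $v_i$ real polynomials and $z_i\in H$, write $\Lambda_n(Z)=\sum\Lambda_n(v_i,v_j)\langle z_i,z_j\rangle$. For $n<N'$ we have $\Lambda_n(Z)=q_n\|Z\|^2+\int\|\Pi_+(hZ)\|^2d\mathfrak m_n$. So (2.6) yields

$$\Lambda_n(Y_n)-\Lambda_n(X_n)\ge q_n\|r_n\|^2.$$

Moreover, $Y_{N'}=X_{N'+1}$ because $\lambda_{N'}=1$.

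The matrix $L_{ij}=\sum_{n=\max(i,j,0)}^{N'}\Lambda_n(\omega_{in},\omega_{jn})$, where $-1\le i,j\le N'$, is symmetric and has zero row sums. Writing $\Psi_n=\int_{\mathbb T}g_{N+1}\|X_n(z)\|^2$, we obtain

$$\sum_{n\le N}q_n\|r_n\|^2+\Psi_{N'+1}-\Psi_{N'}\le\sum_{n=0}^{N'}[\Lambda_n(Y_n)-\Lambda_n(X_n)]=\sum_{i<j}L_{ij}Q_{ij}.\tag{2.7}$$

To compute $L_{ij}$, define for $-1\le i<j$

$$\ell_{ij}=\int_{\mathbb T}\omega_iB_{ij}(\varphi_jg_{j+1}-g_j),\qquad\ell'_{ij}=\sum_{n\ge j}\int_{\mathcal F}\langle\Pi_-(h\omega_{in}),\Pi_-(h\omega_{jn})\rangle\,d\mathfrak m_n.$$

Let $j<N'$. For $n>j$ we have $\omega_{in}\overline{\omega_{jn}}=\omega_iB_{ij}(\varphi_j-|\varphi_j|^2)|B_{jn}|^2$. By telescoping,

$$\sum_{j<n<N'}\sigma_n|B_{jn}|^2+g_{N'}|B_{jN'}|^2=g_{j+1}.$$

Adding the term $n=j$, in which $\omega_{ij}\overline{\omega_{jj}}=-\omega_iB_{ij}$, gives

$$L_{ij}=\ell_{ij}-\ell'_{ij}\qquad(i<j<N').\tag{2.8}$$

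For $j\ge N'>i$ we have $\ell_{ij}=\int_{\mathbb T}\omega_iB_{iN'}z^{j-N'}(z-1)g_{N+1}$. Telescoping and the Riemann–Lebesgue lemma give

$$L_{iN'}=-\int_{\mathbb T}\omega_iB_{iN'}g_{N+1}=\sum_{j\ge N'}\ell_{ij}.\tag{2.9}$$

*Step 5. Signs.* Put $w_{ij}=B_{ij}(\rho)$. Our restriction on $\varepsilon$ gives $7\rho/8\le\varphi_l(\rho)\le(1+\rho)/2$, and $|\varphi_l|\le\varphi_l(\rho)/2$ on the circle $|z|=\rho/4$. Hence $|B_{ij}|\le2^{-(j-i-1)}w_{ij}$ on that circle.

If $G$ is holomorphic near the annulus $\mathcal A=\{\rho/4\le|z|\le1\}$, the residue theorem gives

$$\Big|\int_{\mathbb T}\frac{G}{1-\rho/z}-G(\rho)\Big|\le\max_{|z|=\rho/4}|G|.\tag{2.10}$$

Apply (2.10) to $G=(1-\rho/z)h\omega_{in}z^l$ with $l\ge1$. It shows that the coefficient of $z^{-l}$ in $h\omega_{in}$ is $O(\rho^lw_{in})$ for $i<n$, and $O(\rho^l)$ for $i=n$. Since $w_{in}\le w_{ij}$ for $n\ge j$, we obtain

$$|\ell'_{ij}|\le M\varepsilon\Big(w_{ij}+\sum_{n>j}w_{in}w_{jn}\Big)\le M\varepsilon w_{ij}.\tag{2.11}$$

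The functions $(1-\rho/z)\omega_i(\varphi_jg_{j+1}-g_j)$ are holomorphic near $\mathcal A$ and bounded by $M$ on $\mathcal A$. So (2.10) gives $|\ell_{ij}|\le Mw_{ij}$. For $i\ge0$ these functions equal $G_{d_j}+O(\varepsilon+\vartheta)$ on $\mathcal A$, where

$$G_d=-\frac{(1-z)^2e^{-ds}}{1-\rho z}=\frac{zse^{-ds}}{1-\rho z}.$$

Consequently

$$\ell_{ij}=J_{ij}+O((\varepsilon+\vartheta)w_{ij}),\qquad J_{ij}=\int_{\mathbb T}\frac{G_{d_j}B_{ij}}{1-\rho/z}.$$

Put $m=j-i$. By (2.10), $J_{ij}\le w_{ij}(G_{d_j}(\rho)+M2^{-m})$. The numbers $G_d(\rho)$, $d\in[0,D_1]$, are negative and bounded away from zero. So there are $m_0$ and $\gamma>0$, depending only on $D_1$, such that $J_{ij}\le-\gamma w_{ij}$ for $m>m_0$.

For $m\le m_0$ we have $B_{ij}=z^{m-1}+O(\varepsilon)$ on $\mathbb T$, and hence

$$J_{ij}=\int_{\mathbb T}sEe^{-d_js}z^m+O(\varepsilon).$$

By Lemma 2.4(b) and compactness, the integral is bounded above by a negative constant. Since $w_{ij}\le1$, after decreasing $\gamma$ we get $J_{ij}\le-\gamma w_{ij}$ in this case too, provided $\varepsilon$ is small.

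Now fix $\varepsilon$ and $\vartheta$, depending only on $D_1$, so small that

- $\ell_{ij}+|\ell'_{ij}|\le0$ for $0\le i<j$;
- $g_{N+1}\ge0$ on $\mathbb T$;
- $(1+2\varepsilon)^2(1+\rho)/2<1$.

By (2.8), (2.9) and (2.11), we then have $L_{ij}\le0$ for $0\le i<j\le N'$, and $|L_{-1,j}|\le M((1+\rho)/2)^j$.

*Step 6. Conclusion.* By Step 5 and (2.4), the right-hand side of (2.7) is at most $M\|r_0\|^2$. Since $\Psi_n\ge0$, we have $\limsup_{N'\to\infty}(\Psi_{N'+1}-\Psi_{N'})\ge0$. Hence, for some $K\ge1$ depending only on $D_1$,

$$\|r_N\|^2-\frac\mu D\sum_{n<N}\delta_n\|r_n\|^2\le K\|r_0\|^2\qquad(\mu=0,1).$$

The case $\mu=0$ is the first assertion. Applied to $x_n,\dots,x_N$, it gives $\|r_N\|^2\le K\|r_n\|^2$ for all $n\le N$. The case $\mu=1$ gives $\sum_{n<N}\delta_n\|r_n\|^2\ge-KD\|r_0\|^2$. Finally, $c_n=\delta_n+\eta_n$, $\eta_n\ge0$ and $\sum_{n<N}\eta_n=\sum_{n<N}c_n+d_N$. This proves (2.3). ∎

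We call a triple $(a,b,D)$ *admissible* if there are $\theta,\Gamma>0$ with the following property. Let $x_0,\dots,x_N$ satisfy (1.1), for any $H$, $C$ and $T$, with weights in $[a,b]$. Suppose that all sums of consecutive $c_n$ are at least $-D$ and that $\sum_{n<N}c_n\ge\Gamma$. Then

$$\sum_{n<N}c_n\|r_n\|^2\ge2\theta\|r_N\|^2-\theta\|r_0\|^2.\tag{2.12}$$

**Lemma 2.6.** (a) *For every $b\in(k,1)$ there is $D>0$ such that $(0,b,D)$ is admissible.*

(b) *For every $D\in(0,\tau)$ there are $0\le a<k<b<1$ such that $(a,b,D)$ is admissible.*

*Proof.* In both parts we take $\theta=KD$ and $\Gamma=2K^2D$, with $K$ from Lemma 2.5.

(b) Apply Lemma 2.5 with $D_1=D$, and choose $a,b$ within distance $\varepsilon(1-k)$ of $k$.

(a) Take $\varepsilon$ and $K$ for $D_1=1/2$. Call an index $j$ *short* if $\lambda_j<1-\varepsilon$. Since $\lambda_j\ge(1-b)/(1-k)$, there is $\kappa=\kappa(b,k)>0$ such that $c_j\ge\kappa$ for all short $j$. By (2.2), such $j$ also satisfy $\|r_{j+1}\|\le\|r_j\|$.

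Put $D=\min\{\varepsilon,\kappa/(4K^2)\}$. The inequality $c_j\ge-D$ forces $\lambda_j\le1+\varepsilon$. So Lemma 2.5 applies to every run of indices that are not short. If no index is short, (2.12) follows from (2.3).

Otherwise, the indices before the first short one contribute at least $-\theta\|r_0\|^2$ to the left-hand side of (2.12). Each short index $j$, together with the possibly empty run that follows it, contributes at least

$$(\kappa-KD)\|r_j\|^2\ge\frac\kappa2\|r_j\|^2\ge0.$$

For the last short $j$ we have $\|r_N\|^2\le K\|r_j\|^2$. Its contribution is therefore at least $\frac{\kappa}{2K}\|r_N\|^2\ge2\theta\|r_N\|^2$. ∎

## 3. Main Results

### 3.1. Mann's method with weights below k

**Algorithm 3.1.** *Choose $x_0\in C$ and $\{\beta_n\}\subset[0,1]$, and generate $\{x_n\}$ by (1.1).*

**Theorem 3.1.** *Let $T:C\to C$ be $k$-strict pseudo-contractive with $Fix(T)\ne\emptyset$. Let $(a,b,D)$ be admissible, for instance one of the triples in Lemma 2.6. If $\{\beta_n\}$ is of type $(a,b,D)$ and $\sum c_n=+\infty$, then the sequence of Algorithm 3.1 converges weakly to a fixed point of $T$.*

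*Proof.* Let $p\in Fix(T)$ and $W_n=\|x_n-p\|^2+\theta\|r_n\|^2$. Fix $m\ge n_0$. For all large $n$ we have $\sum_{j=m}^{n-1}c_j\ge\Gamma$, so (2.1) and (2.12) give

$$W_n+\theta\|r_n\|^2\le W_m.$$

Hence $\limsup_n(W_n+\theta\|r_n\|^2)\le\liminf_mW_m<\infty$. Thus $W_n$ converges and $r_n\to0$. It follows that $\lim\|x_n-p\|$ exists, and Lemma 2.1 applies. ∎

**Corollary 3.1.** *Let $T$ be as in Theorem 3.1. Suppose that $\beta_n\to k$ and $\sum c_n=+\infty$, and that for some $D<\tau$ we have $\sum_{j=m}^{n-1}c_j\ge-D$ for all large $m$ and all $n>m$. Then (1.1) converges weakly to a fixed point of $T$.*

For example, let $0<\omega<A<\tau/2$ and, for large $n$,

$$\beta_n=k+(1-k)\,\frac{\omega+A\cos\sqrt n}{2\sqrt n}.$$

These weights stay below $k$ during arbitrarily long runs. For large $n$ we have $c_n\ge A(\sin\sqrt{n+1}-\sin\sqrt n)+\omega/(4\sqrt n)$, so the corollary applies with $D=2A$.

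**Remark 3.1.** If $C=H$ and $T$ is linear, no bound on the shortfall is needed. Put $\Sigma_n=\sum_{j<n}c_j$ and $\Phi_n(z)=\prod_{j<n}(1-\lambda_j+\lambda_jz)$. Then $x_n=\Phi_n(S)x_0$, and $|\Phi_n|^2\le e^{-s\Sigma_n}$ on $\mathbb T$. If $\Sigma_n\to+\infty$, von Neumann's inequality [15] gives $\|\Phi_n(S)\|\le1$ for large $n$, and $\|\Phi_n(S)(I-S)\|\to0$. Since $H=\ker(I-S)\oplus\overline{\operatorname{ran}}(I-S)$, the sequence converges strongly. For $\lambda_n\in[0,1]$ this conclusion is proved in [2].

### 3.2. The viscosity method with weights below k

**Algorithm 3.2.** *Let $f:C\to C$ be a contraction with coefficient $\alpha\in[0,1)$. Choose $x_0\in C$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with sum $1$, and generate $\{x_n\}$ by (1.2).*

**Theorem 3.2.** *Let $T:C\to C$ be $k$-strict pseudo-contractive with $Fix(T)\ne\emptyset$. Let $(a,b,D)$ be admissible, for instance one of the triples in Lemma 2.6. Assume (C1), (C2) and (C3′), and let $\{\beta_n\}$ be of type $(a,b,D)$. Then the sequence of Algorithm 3.2 converges strongly to the unique $p\in Fix(T)$ such that*

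$$\langle f(p)-p,z-p\rangle\le0\quad\text{for all }z\in Fix(T).\tag{3.1}$$

*Proof.* The point $p$ is the fixed point of the contraction $P_{Fix(T)}\circ f$, where $P$ denotes the metric projection. Replacing $N$ in (C3′) by a multiple, we may assume that $\sum_{j=m}^{m+N-1}c_j\ge\Gamma$ for all large $m$. In this proof $M$ denotes constants independent of $m$.

Put $U_j=\beta_jI+(1-\beta_j)T$ and $e_j=f(x_j)-Tx_j$. Then

$$x_{j+1}=U_jx_j+\alpha_je_j,\qquad\|e_j\|\le M(1+\|x_j-p\|).$$

Fix a large $m$, and write $A=A_m=\sum_{j=m}^{m+N-1}\alpha_j$ and $w=1+\|x_m-p\|$. Let $v_m=x_m$ and $v_{j+1}=U_jv_j$. The maps $U_j$ are uniformly Lipschitz. By induction and (2.2), for $m\le j\le m+N$,

$$1+\|x_j-p\|\le Mw,\qquad\|x_j-v_j\|\le MAw,\qquad\|v_j-Sv_j\|+\|v_j-x_m\|\le M\|r_m\|.$$

Consequently

$$\|r_j\|+\|x_j-x_m\|\le M(\|r_m\|+Aw),\tag{3.2}$$

$$\big|\,\|r_j\|^2-\|v_j-Sv_j\|^2\big|\le MAw(\|r_m\|+Aw).\tag{3.3}$$

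We have $e_j=f(x_j)-x_j+r_j/(1-k)$ and $U_jx_j=x_j-\lambda_jr_j$. So (3.2) gives

$$\langle e_j,U_jx_j-p\rangle\le\langle f(x_m)-x_m,x_m-p\rangle+Mw(\|r_m\|+Aw).$$

By (2.1),

$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-c_j\|r_j\|^2+2\alpha_j\langle e_j,U_jx_j-p\rangle+\alpha_j^2\|e_j\|^2.$$

Sum this over $m\le j<m+N$, apply (2.12) to $\{v_j\}$, and use (3.3). With $V_n=\|x_n-p\|^2+2\theta\|r_n\|^2$, the result is

$$V_{m+N}\le V_m-\theta\|r_m\|^2+2A\langle f(x_m)-x_m,x_m-p\rangle+MAw(\|r_m\|+Aw).$$

The last term is at most $\frac\theta2\|r_m\|^2+MA^2(1+\|x_m-p\|^2)$. Also

$$\langle f(x_m)-x_m,x_m-p\rangle\le-(1-\alpha)\|x_m-p\|^2+\langle f(p)-p,x_m-p\rangle.$$

Since $A_m\to0$, we obtain for all large $m$

$$V_{m+N}\le(1-(1-\alpha)A_m)V_m-\frac\theta4\|r_m\|^2+A_m\big(2\langle f(p)-p,x_m-p\rangle+MA_m\big).\tag{3.4}$$

Now let $m$ run through $m_1,m_1+N,m_1+2N,\dots$, with $m_1$ large. Along this progression $\sum A_m=\infty$. The last bracket in (3.4) is at most $\frac{1-\alpha}2V_m+M$, so $V_m$ is bounded. Put

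$$\chi_m=2\langle f(p)-p,x_m-p\rangle+MA_m-\frac{\theta\|r_m\|^2}{4A_m}\quad\text{if }A_m>0,$$

and $\chi_m=0$ otherwise. Then $V_{m+N}\le(1-(1-\alpha)A_m)V_m+A_m\chi_m$.

Along any subsequence on which $\chi_m>0$, we have $\|r_m\|^2\le MA_m\to0$. By Lemma 2.1(a) and (3.1), $\limsup\langle f(p)-p,x_m-p\rangle\le0$ along that subsequence. Hence $\limsup\chi_m\le0$. Lemma 2.2 gives $V_m\to0$ along the progression, and (3.2) then gives $x_n\to p$. ∎

Under (C3) we have $\inf c_n>0$, so Theorem 3.2 and Lemma 2.6(a) contain [19, Theorem 3.2]. A constant $f$ gives the following.

**Corollary 3.2.** *Let $u\in C$. Under the hypotheses of Theorem 3.2, the sequence $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$ converges strongly to $P_{Fix(T)}u$.*

### 3.3. Sharpness of the constant

**Theorem 3.3.** *Let $D>\tau$ and $0\le a<k<b<1$.*

(a) *There are a Euclidean space $H$, a $k$-strict pseudo-contractive $T:H\to H$ with $T0=0$, and periodic weights of type $(a,b,D)$ with $\sum c_n=+\infty$, for which (1.1) has an unbounded orbit.*

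(b) *Take the same $T$, take $f\equiv0$, and let $\{\alpha_n\}\subset[0,1)$ tend to $0$. Then there are weights of type $(a,b,D)$ satisfying (C3′) for which (1.2) has an unbounded orbit.*

(c) *In an infinite-dimensional separable Hilbert space, (a) holds with $\beta_n\to k$ in place of periodicity.*

*Proof.* *Step 1. A periodic density.* Choose a smooth $1$-periodic function $d:\mathbb R\to[0,D]$ which equals $0$ on one interval and $D$ on another. Choose smooth $1$-periodic functions $\chi_0,\chi_1\ge0$ of mean $1$, supported in $\{d=0\}$ and $\{d=D\}$ respectively. Let $\kappa\in(0,2u_1(D)]$ be the infimum in Lemma 2.4(a). For $z\in\mathbb T$ put

$$\nu(t,z)=\kappa-\chi_1(t)(z+\bar z)+\chi_0(t)\Big[(z+\bar z)e^{-Ds}-\kappa\int_0^1e^{-d(v)s}dv\Big].$$

Write $\hat\nu(t,m)=\int_{\mathbb T}\nu z^m$; this is real and even in $m$. The $m$-th coefficient of $(z+\bar z)e^{-Ds}$ is $u_{m-1}(D)+u_{m+1}(D)$, and $0\le u_m\le1$. Therefore

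$$\hat\nu(t,0)\ge\kappa,\qquad\hat\nu(t,0)-\hat\nu(t,m)\ge\kappa\quad(m\ne0).\tag{3.5}$$

By construction, $\int_0^1e^{-d(t)s}\nu(t,z)\,dt=0$. For a large constant $F_0$, the function

$$F(t,z)=e^{d(t)s}\Big(F_0-\int_0^te^{-d(v)s}\nu(v,z)\,dv\Big)$$

is therefore smooth, $1$-periodic in $t$, and at least $1$. It satisfies $\partial_tF=d'sF-\nu$.

Fix $\omega>0$ so small that $\nu_\omega=\nu-\omega(s+2)F$ satisfies (3.5) with $\kappa/2$ in place of $\kappa$. Put

$$\sigma=\omega-d',\qquad\phi=\sqrt F,\qquad\psi=\partial_t\phi+\omega\phi+\sigma(1-\bar z)\phi.$$

Then

$$2\phi\operatorname{Re}\psi=\partial_tF+2\omega F+\sigma sF=-\nu_\omega.\tag{3.6}$$

*Step 2. The orbit.* Let $N$ be a large integer.

- For (a) and (b), let $h_n=1/N$, and let $\mathfrak m$ be the uniform probability measure on the $N$-th roots of unity.
- For (c), let $h_n=(n+N)^{-1/2}$, and let $\mathfrak m$ be normalized Lebesgue measure on $\mathbb T$.

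Let $H$ be the complex space $L^2(\mathfrak m)$, with the real inner product $\operatorname{Re}\int u\bar v\,d\mathfrak m$. Put $t_n=\sum_{j<n}h_j$ and

$$\lambda_n=\frac1{1+h_n\sigma(t_n)},\qquad\xi_n=z^n\phi(t_n,\cdot),\qquad\zeta_n=\xi_n+\frac{e^{\omega h_n}\xi_{n+1}-\xi_n}{\lambda_n}.$$

In the first case these three sequences are $N$-periodic. In both cases Taylor's formula gives

$$\zeta_n=z^{n+1}\big(\phi(t_n,\cdot)+h_n\psi_n\big),\qquad\psi_n=\psi(t_n,\cdot)+O(h_n)\ \text{ in }C^1(\mathbb T).$$

Here and below the constants are independent of $N$. Write $\phi_n=\phi(t_n,\cdot)$, $m=i-j$ and $\Omega_{ij}=\langle\xi_i,\xi_j\rangle-\langle\zeta_i,\zeta_j\rangle$. Then

$$\Omega_{ij}=-\operatorname{Re}\int z^m\big(h_i\psi_i\phi_j+h_j\phi_i\bar\psi_j+h_ih_j\psi_i\bar\psi_j\big)\,d\mathfrak m.\tag{3.7}$$

We claim that, for large $N$ and all $i,j$,

$$\Omega_{ii}\ge\frac\kappa4h_i,\qquad\Omega_{ij}\le\sqrt{\Omega_{ii}\Omega_{jj}}.\tag{3.8}$$

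In the periodic case we may assume that $|m|\le N/2$.

For each fixed $m$, (3.6) and (3.7) give

$$\Omega_{ij}/\sqrt{h_ih_j}=\hat\nu_\omega(t_i,m)+o(1)\quad\text{as }N\to\infty,$$

uniformly in $i$. Indeed, $t_i-t_j\to0$, $h_i/h_j\to1$, and Riemann sums converge uniformly on bounded subsets of $C^1(\mathbb T)$. Taking $m=0$ proves the first inequality in (3.8).

For $m\ne0$, integration or summation by parts in (3.7) gives

$$|\Omega_{ij}|\le\frac{M\max(h_i,h_j)}{|m|}\le\frac{M(1+|m|)^{1/4}}{|m|}\sqrt{h_ih_j}.$$

Choose $m_0$ so that this is at most $\frac\kappa4\sqrt{h_ih_j}$ for $|m|>m_0$. For these $m$, the second inequality in (3.8) follows from the first. For $0<|m|\le m_0$ and large $N$, it follows from the limit above and the gap (3.5) for $\nu_\omega$. This proves the claim.

By (3.8), for all $u,v\ge0$,

$$\|u\xi_i-v\xi_j\|^2-\|u\zeta_i-v\zeta_j\|^2=u^2\Omega_{ii}+v^2\Omega_{jj}-2uv\Omega_{ij}\ge0.$$

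Thus $S(u\xi_n)=u\zeta_n$, for $u\ge0$ and $n\ge0$, is a well-defined nonexpansive mapping on a union of rays, with $S0=0$. Extend it to $H$ by Lemma 2.3. By Lemma 2.1, $T=(S-kI)/(1-k)$ is $k$-strict pseudo-contractive. With $\beta_n=1-(1-k)\lambda_n$ we have

$$\beta_nu\xi_n+(1-\beta_n)T(u\xi_n)=ue^{\omega h_n}\xi_{n+1}\qquad(u\ge0).\tag{3.9}$$

So $x_n=e^{\omega t_n}\xi_n$ solves (1.1). It is unbounded, because $\|\xi_n\|\ge1$ and $t_n\to\infty$.

*Step 3. The weights.* Since $\beta_n=k+O(h_n)$, the weights lie in a compact subinterval of $(a,b)$ when $N$ is large. In case (c) they tend to $k$. Moreover, for large $N$,

$$c_n=h_n\sigma(t_n)+O(h_n^2)\ge d(t_n)-d(t_{n+1})+\frac\omega2h_n.\tag{3.10}$$

Hence $\sum_{j=m}^{n-1}c_j\ge-D+\frac\omega2(t_n-t_m)$. This proves (a) and (c).

For (b), use the weights $\tilde\beta_n=(1-\alpha_n)\beta_n$ and $\tilde\gamma_n=(1-\alpha_n)(1-\beta_n)$. They change $c_n$ by $O(\alpha_n)$, so (3.10) remains true for large $n$ with $\omega/4$ in place of $\omega/2$. The new weights are therefore of type $(a,b,D)$ and satisfy (C3′). By (3.9), the solution of (1.2) starting at $\xi_0$ is

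$$x_n=e^{\omega n/N}\prod_{j<n}(1-\alpha_j)\;\xi_n.$$

It is unbounded because $\alpha_n\to0$. ∎

Part (c) shows that $\tau$ cannot be increased in Corollary 3.1. Combining the three theorems with Lemma 2.6, we obtain the following.

**Corollary 3.3.** *Let $0\le a<k<b<1$. For either of the two methods, let $\Delta(a,b)$ be the supremum of all $D$ for which the conclusion of Theorem 3.1, respectively Theorem 3.2, holds for all weights of type $(a,b,D)$ and all data satisfying the remaining hypotheses. Then*

$$0<\Delta(a,b)\le\tau,\qquad\lim_{a\uparrow k,\ b\downarrow k}\Delta(a,b)=\tau.$$

We have not determined $\Delta(a,b)$ exactly for a fixed interval, nor settled the case $D=\tau$ in Corollary 3.1.
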